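\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\Large\bf Douglas--Rachford Computation of the\\[2pt]
Constrained $l_1$-$l_2$ Proximal Mapping}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse solutions of constrained inverse problems are often sought with the
nonconvex penalty $\|x\|_1-\|x\|_2$, see for example \cite{ylhx,ly}. For split
feasibility problems, each forward-backward step then requires the proximal
mapping of $\lambda(\|\cdot\|_1-\|\cdot\|_2)$ restricted to a closed convex set
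$C$. Moudafi and Gibali \cite{mg} suggested computing it by Douglas--Rachford
iterations. We ask when this works, and show that the answer is governed by the
norm of the point $x^*$ to be computed. The classical iteration converges to
$x^*$, for every $C$ and every starting point, if $\|x^*\|_2>2\lambda$, and the
constant $2$ is best possible. With a relaxation parameter $\tau\in[1,2)$ the
exact threshold is $2\lambda/(2-\tau)$. As $\tau\to0$ it is
$(1+\tau+o(\tau))\lambda$, and it is then set by long periodic orbits instead of
local stability. With vanishing relaxation parameters the iteration finds $x^*$
whenever $\|x^*\|_2>\lambda$, and in all cases its limit points are optimal up to
an additive error $\lambda^2/2$. No polynomial-time algorithm improves either of
these last two guarantees unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction and Preliminaries}

In compressive sensing one recovers a sparse vector $x\in\R^n$ from measurements
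$Ax$, where $A$ is an $m\times n$ matrix. Since counting nonzero entries leads to
a hard problem, the count is replaced by a continuous penalty. The Lasso
\cite{tib} uses the $l_1$ norm. For coherent matrices, better results have been
reported \cite{ylhx,ly} with
\[
r(x):=\|x\|_1-\|x\|_2 .
\]
From now on $\|\cdot\|$ is the Euclidean norm, and $P_C$ and $i_C$ are the
projection onto a set $C$ and its indicator function.

Prior information and measurement errors can be described by nonempty closed
convex sets $C\subset\R^n$ and $Q\subset\R^m$. Finding $x\in C$ with $Ax\in Q$ is
the split feasibility problem of Censor and Elfving \cite{ce}. Its $l_1$
regularization is related to the $Q$-Lasso \cite{aasx}, and its $l_1$-$l_2$
regularization, proposed in \cite{mg}, is
\begin{equation}\label{sfp}
\min_{x\in\R^n}\ \Gamma(x):=\tfrac12\|(I-P_Q)Ax\|^2+\gamma r(x)+i_C(x),
\qquad\gamma>0.
\end{equation}
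A forward-backward step for \eqref{sfp} amounts to solving
\begin{equation}\label{P}
\min_{x\in C}\ \Phi(x):=\tfrac12\|x-y\|^2+\lambda r(x)
\end{equation}
for some $y\in\R^n$ and $\lambda>0$. If $C=\R^n$, the solution set is denoted by
$\prox_{\lambda r}(y)$ and is known in closed form \cite{ly}. For other sets,
\cite[Section 2.2]{mg} suggests, without an analysis, using Douglas--Rachford
iterations \cite{lm} as Chaux, Pesquet and Pustelnik \cite{cpp} do for convex
penalties. That scheme is written out for the $l_1$ norm in
\cite[Section 4.2]{mg}. With $r$ in place of the $l_1$ norm it reads
\begin{equation}\label{DR}
\left\{
\begin{array}{l}
x_k=P_C\big(\tfrac12(z_k+y)\big);\\[2pt]
v_k\in\prox_{\lambda r}(2x_k-z_k);\\[2pt]
z_{k+1}=z_k+\tau_k(v_k-x_k),
\end{array}\right.
\end{equation}
where $z_0\in\R^n$ and $\tau_k\in(0,2]$. Our question is:
\emph{when does \eqref{DR} solve \eqref{P}?}

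The usual theory does not decide this. The nonconvex results of \cite{lp,tp}
require one of the two functions to have a Lipschitz gradient. Those of
\cite{ghy,dp} require weak convexity, which $r$ lacks for $n\ge2$; its proximal
mapping is even discontinuous. The closest general framework is \cite{eplp},
where monotonicity is relaxed and imposed only relative to a solution.
Remark~\ref{fejer} explains why the standard estimate of this kind does not reach
the true threshold. Global results are also known in special geometries, such as
a sphere and a line \cite{ben}. As for $r$ itself, minimizing it under linear
constraints is NP-hard \cite{oy}, while unconstrained thresholding methods
approach the true signal under a restricted isometry assumption \cite{hwy}. We
know of no earlier convergence result for \eqref{DR}.

Suppose that \eqref{P} has a solution $x^*$ with $\|x^*\|=R\lambda$, where $R>1$,
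and set
\begin{equation}\label{taus}
\underline\tau(R):=(R-1)\min\Big\{1,\frac2R\Big\},\qquad
\overline\tau(R):=(R-1)\min\Big\{R+\sqrt{R^2-1},\frac2R\Big\}.
\end{equation}
We prove that \eqref{DR} with $\tau_k\equiv\tau<\underline\tau(R)$ always
converges, with $x_k\to x^*$. For every $\tau>\overline\tau(R)$ we construct an
instance with a periodic orbit. The two bounds coincide for $R\ge2$, and their
ratio tends to $1$ as $R\to1$. For $1<R<2$ they differ by a factor of at most
$\sqrt3$, and we do not determine the exact value there. We also describe what the
iteration computes when $\tau_k\to0$, with no assumption on $x^*$.

Section~\ref{sec:comp} contains the convergence results and their consequence for
\eqref{sfp}. The periodic orbits are built in Section~\ref{sec:ex}.
Section~\ref{sec:app} shows that \eqref{P} is hard for each $R\le1$.

\section{Computational approaches}\label{sec:comp}

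Dividing $C$, $y$ and all iterates by $\lambda$ turns \eqref{P} and \eqref{DR}
into the same problem and iteration with $\lambda=1$. We therefore take
$\lambda=1$ in the lemmas and proofs of Sections 2.1--2.3 and in
Section~\ref{sec:ex}. We write $a_+=\max\{a,0\}$, $\partial$ for the convex
subdifferential, $N_C$ for the normal cone, and $\mathbf 1$ for the vector of
ones.

\subsection{The proximal mapping and a convex relaxation}

Let $S$ denote soft thresholding,
$(Sw)_i=\operatorname{sgn}(w_i)(|w_i|-1)_+$. We use the following part of
\cite[Lemma 1]{ly}.

\begin{lemma}\label{LY}
Let $v\in\prox_r(w)$.

(i) If $\|w\|_\infty>1$, then $v=Sw+Sw/\|Sw\|$.

(ii) If $\|w\|_\infty\le1$, then $\|v\|=\|w\|_\infty$, $v_iw_i\ge0$ for all $i$,
and $v_i=0$ whenever $|w_i|<\|w\|_\infty$. If $\|w\|_\infty<1$, then $v$ has at
most one nonzero entry.
\end{lemma}

Both cases fit one formula. With $t=\|v\|$ and $\mu=\min\{t,1\}$, there are a
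unit vector $u$ and $s\in\partial\|\cdot\|_1(u)$ such that
\begin{equation}\label{rep}
v=tu,\qquad w=\mu s+(t-\mu)u,\qquad (1-\mu)(\|u\|_1-1)=0 .
\end{equation}
Indeed, take $s=w-Sw$ in case (i) and $s=w/t$ in case (ii), or $u=s=e_1$ if
$w=0$. In particular $\|v\|\le\ip{w}{u}\le\|w\|$.

Put $g=r+\frac12\|\cdot\|^2$, so that $\Phi=g-\ip{y}{\cdot}+\frac12\|y\|^2$.
Comparing a nonconvex proximal mapping with that of a convex envelope is a known
device, see for example \cite{gg}. Here we define
\[
\hat g(x):=\|x\|_1-\tfrac12+\tfrac12(1-\|x\|_1)_+^2+\tfrac12(\|x\|-1)_+^2,
\qquad \hat\Phi:=\hat g-\ip{y}{\cdot}+\tfrac12\|y\|^2 .
\]
The function $\hat g$ is a sum of nondecreasing convex functions of norms, hence
convex, and
\begin{equation}\label{gap}
g(x)-\hat g(x)=\tfrac12(1-\|x\|)_+^2-\tfrac12(1-\|x\|_1)_+^2\in[0,\tfrac12].
\end{equation}

\begin{lemma}\label{env}
(i) $\hat g$ is the largest convex function below $g$. If $v\in\prox_r(w)$, then
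$w\in\partial\hat g(v)$.

(ii) If $x^*$ solves \eqref{P} and $\|x^*\|>1$, then $x^*$ is the only minimizer
over $C$ of both $\Phi$ and $\hat\Phi$.
\end{lemma}

\begin{proof}
(i) Let $f\le g$ be convex. By \eqref{gap}, $f\le\hat g$ where $\|x\|\ge1$. If
$a=\|x\|_1\le1$, then $x$ is a convex combination of the points $\pm ae_i$, so
$f(x)\le a^2/2=\hat g(x)$. Any other $x$ lies on the segment from $x/\|x\|_1$ to
$x/\|x\|$, along which $\hat g$ is affine. Thus $f\le\hat g$. If
$v\in\prox_r(w)$, then $g(v)+\ip{w}{\cdot-v}$ lies below $g$, hence below
$\hat g$. Since $\hat g(v)\le g(v)$, this gives $w\in\partial\hat g(v)$.

(ii) On a small ball around $x^*$ we have $\hat\Phi=\Phi$. This function is
strictly convex there, because the Hessian of $\frac12\|x\|^2-\|x\|$ is at least
$(1-1/\|x\|)I$. So $x^*$ is a strict local minimizer, and hence the only
minimizer, of the convex function $\hat\Phi$ over $C$. As $\hat\Phi\le\Phi$ with
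equality at $x^*$, the same holds for $\Phi$.
\end{proof}

We call $(x^*,p^*)$ an \emph{optimal pair} if
\[
x^*\in C,\qquad p^*\in N_C(x^*),\qquad w^*:=y-p^*\in\partial\hat g(x^*).
\]
Since $\hat g$ is finite, $x^*$ belongs to such a pair exactly when it minimizes
$\hat\Phi$ over $C$. Since $\hat\Phi$ is coercive, optimal pairs exist. Fix one.
For the iterates of \eqref{DR}, put
\[
w_k:=2x_k-z_k,\qquad p_k:=y-w_k\in N_C(x_k),\qquad
q_k:=2(x_{k+1}-x^*)-(2-\tau_k)(x_k-x^*),
\]
and
\begin{gather*}
G_k:=\ip{w_k-w^*}{v_k-x^*},\qquad D_k:=\ip{p_k}{x_k-x^*},\\
V_k:=\|p_k-p^*\|^2+4\ip{p^*}{x^*-x_k}.
\end{gather*}
Then $G_k\ge0$ by Lemma~\ref{env}(i) and monotonicity of $\partial\hat g$. The
definition of the normal cone gives $D_k\ge0$ and $V_k\ge\|p_k-p^*\|^2$. With
$z^*:=2x^*-w^*$ we have $z_k-z^*=2(x_k-x^*)+(p_k-p^*)$, and so
\begin{equation}\label{Vz}
\|z_k-z^*\|^2=V_k+4D_k+4\|x_k-x^*\|^2 .
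\end{equation}

\begin{lemma}\label{energy}
For all $k$,
\begin{gather}
p_{k+1}+q_k=p_k+\tau_k(v_k-x^*),\label{rec}\\
V_{k+1}+\|q_k\|^2+2\tau_k(G_k+D_{k+1})\le V_k+\tau_k^2\|v_k-x^*\|^2.\label{en}
\end{gather}
\end{lemma}

\begin{proof}
Substituting $z_k=2x_k+p_k-y$ in the last line of \eqref{DR} gives \eqref{rec}.
Subtract $p^*$ and take squared norms:
\[
\|p_{k+1}-p^*\|^2+\|q_k\|^2+2\ip{p_{k+1}-p^*}{q_k}
=\|p_k-p^*\|^2-2\tau_kG_k+\tau_k^2\|v_k-x^*\|^2 .
\]
Since $q_k=\tau_k(x_{k+1}-x^*)+(2-\tau_k)(x_{k+1}-x_k)$ and
$p_{k+1}\in N_C(x_{k+1})$, we have $\ip{p_{k+1}}{q_k}\ge\tau_kD_{k+1}$. Moreover,
$-\ip{p^*}{q_k}\ge2\ip{p^*}{x^*-x_{k+1}}-2\ip{p^*}{x^*-x_k}$. These two bounds
give \eqref{en}.
\end{proof}

Adding a Bregman gap to a squared distance, as in $V_k$, is familiar from convex
splitting methods. See \cite{nag} for convex Douglas--Rachford schemes whose
exact parameter range is larger for subdifferentials than for general monotone
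operators.

\subsection{Douglas--Rachford algorithm with constant relaxation}

By \eqref{en}, $V_k$ would decrease if $2G_k\ge\tau\|v_k-x^*\|^2$. For $\tau$
close to $\underline\tau(R)$ this inequality can fail far from $x^*$. We will see
that it fails only when $\ip{p_k-p^*}{x^*}$ is positive, and that making this
quantity positive has already lowered the energy at earlier steps. The next lemma
does the accounting.

Let $(x^*,p^*)$ be an optimal pair with $R=\|x^*\|>1$, and put $\rho=R-1$ and
$u^*=x^*/R$. Then $w^*=s^*+\rho u^*$ for some $s^*\in\partial\|\cdot\|_1(u^*)$.
Define
\[
H(a):=\begin{cases}0,&a\le0,\\ a^2,&0\le a\le\rho,\\ 2\rho a-\rho^2,&a\ge\rho,
\end{cases}
\qquad h:=\min\{\rho,1/\rho\}\,H .
\]
The function $H$ is convex and nondecreasing, and
\begin{equation}\label{Hb}
H(a+b)\le a^2+2\rho b\qquad(a\in\R,\ b\ge0).
\end{equation}

\begin{lemma}\label{key}
Let $v\in\prox_r(w)$, and put
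\[
G=\ip{w-w^*}{v-x^*},\qquad \eta=\ip{w^*-w}{u^*},\qquad \alpha=\ip{v-x^*}{u^*}.
\]
(i) $G\ge\frac{\rho}{2R}\|v-x^*\|^2$.

\noindent
(ii) For $\tau=\underline\tau(R)$ and every $\eta'\in\R$,
\begin{equation}\label{keyineq}
2\tau G-\tau^2\|v-x^*\|^2+(\eta'-\eta-\tau\alpha)^2\ \ge\ h(\eta')-h(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Take $t,\mu,u,s$ from \eqref{rep}, and put $d=t-R$ and
$\delta=1-\ip{u}{u^*}\in[0,2]$. Then
\begin{equation}\label{polar}
\|v-x^*\|^2=d^2+2tR\delta,\qquad \alpha=d-t\delta .
\end{equation}
Let
\[
\xi:=\mu\big(\|u^*\|_1-\ip{s}{u^*}\big)+(1-\mu)\big(\|u^*\|_1-1\big).
\]
Each term $|u_i^*|-s_iu_i^*$ is nonnegative. It equals
$2|u_i^*|\ge-2u_iu_i^*$ when $u_iu_i^*<0$. Hence
\begin{equation}\label{xi}
\xi\ge2\mu(\delta-1)_+ .
\end{equation}
From \eqref{rep}, $w^*=s^*+\rho u^*$ and $\ip{s^*}{u}\le\|u\|_1$ we obtain
\begin{equation}\label{eta}
\eta=-d+(t-\mu)\delta+\xi,\qquad \ip{w-w^*}{u}\ge d+\rho\delta .
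\end{equation}
Since $G=t\ip{w-w^*}{u}+R\eta$, it follows that
\begin{equation}\label{G}
G\ge d^2+\big(t\rho+R(t-\mu)\big)\delta+R\xi .
\end{equation}
In particular $G\ge d^2+t\rho\delta$, which together with \eqref{polar} proves
(i).

To prove (ii), put
\[
T=2\tau G-\tau^2\|v-x^*\|^2,\qquad \zeta=\eta'-\eta-\tau\alpha,\qquad
\kappa=t\big((2-\tau)R-1\big)-R\mu .
\]
By \eqref{polar} and \eqref{G},
$T\ge\tau(2-\tau)d^2+2\tau\kappa\delta+2\tau R\xi$. As $\tau\le2\rho/R$, we have
$\kappa\ge t-R\mu$, and therefore $\kappa\ge d$ and $\kappa\ge-R\mu$. Let
$\bar\delta=\min\{\delta,1\}$. By \eqref{xi},
$2\kappa(\delta-\bar\delta)\ge-R\xi$, so
\begin{equation}\label{T}
T\ge T_0+\tau R\xi,\qquad T_0:=\tau(2-\tau)d^2+2\tau\kappa\bar\delta .
\end{equation}
We need three more facts:
\begin{align}
&\eta'\le(1-\tau)\eta+\tau\xi+\zeta;\label{f1}\\
&T_0\ge\tau(2-\tau)d^2\quad\text{if }d\ge0;\label{f2}\\
&H(\eta)\ge\rho^2\bar\delta^2\quad\text{if }d<0.\label{f3}
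\end{align}
The first holds because $\eta+\alpha=\xi-\mu\delta\le\xi$, and the second because
$\kappa\ge d$. For the third, \eqref{eta} gives
$\eta\ge(R-t)\bar\delta+(t-\mu)\bar\delta\ge\rho\bar\delta$.

\smallskip
\emph{Case 1: $R\ge2$.} Here $\tau=2\rho/R$, $h=H/\rho$,
$\tau(2-\tau)=4\rho/R^2$ and $\tau-1=(\rho-1)/R\ge0$. If $d<0$, then
$\kappa\ge d$ and \eqref{f3} give
\[
T_0\ge\frac{4\rho}{R^2}\big(d^2+Rd\bar\delta\big)\ge-\rho\bar\delta^2\ge-h(\eta).
\]
With \eqref{T} and \eqref{f2}, we get for either sign of $d$
\begin{equation}\label{c1}
T+h(\eta)\ge\frac{4\rho}{R^2}d_+^2+2\tau\xi .
\end{equation}
By \eqref{eta}, $-\eta\le d_+$. So \eqref{f1}, \eqref{Hb} and the Cauchy--Schwarz
inequality yield
\[
h(\eta')\le\frac1\rho\Big((\rho-1)\frac{d_+}{R}+\zeta\Big)^2+2\tau\xi
\le\frac{\rho-1}{R^2}d_+^2+\zeta^2+2\tau\xi .
\]
Comparing with \eqref{c1} proves \eqref{keyineq}.

\smallskip
\emph{Case 2: $1<R<2$.} Here $\tau=\rho<1$ and $h=\tau H$. By \eqref{f1} and
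convexity, $H(\eta')\le(1-\tau)H(\eta)+\tau H(\xi+\zeta/\tau)$. Using \eqref{Hb},
\[
h(\eta')-h(\eta)\le\zeta^2+2\tau^3\xi-\tau^2H(\eta).
\]
Since $2\tau^3\le\tau(1+\tau)=\tau R$, by \eqref{T} it remains to show that
$T_0+\tau^2H(\eta)\ge0$. For $d\ge0$ this follows from \eqref{f2}. Let $d<0$ and
$j=\min\{|d|/\tau,1\}$. If $t\ge1$, then $t-1=\tau(1-j)$ and
$\kappa=(t-1)(1+\tau-\tau^2)-\tau^2$. If $t<1$, then $j=1$ and
$\kappa=-\tau^2t$. In both cases $\kappa\ge\tau(1-\tau-j)$. With \eqref{f3},
\begin{align*}
\tau^{-2}T_0+H(\eta)
&\ge\tau(2-\tau)j^2+2(1-\tau-j)\bar\delta+\tau^2\bar\delta^2\\
&=\tau^2(j-\bar\delta)^2
+2(1-\tau)\big[\tau j^2(1-\bar\delta)+\bar\delta(1-j)(1-\tau j)\big]\ge0 .
\qedhere
\end{align*}
\end{proof}

We can now state the main convergence result.

\begin{proposition}\label{main}
Let $x^*$ solve \eqref{P}, with $\|x^*\|=R\lambda$ and $R>1$, and let
$\tau_k\equiv\tau\in(0,\underline\tau(R))$. For every $z_0$ and every choice of
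the $v_k$ in \eqref{DR}, the following hold.

(i) There is a constant $K$, depending only on $R$ and $\tau$, such that for the
point $z^*$ associated with any optimal pair,
\begin{equation}\label{sum}
\sum_{k\ge0}\big(\|x_k-x^*\|^2+\|v_k-x^*\|^2\big)\le K\|z_0-z^*\|^2 .
\end{equation}

(ii) The sequences $(x_k)$ and $(v_k)$ converge to $x^*$, and $(z_k)$ converges.

(iii) If $C$ is polyhedral, all three sequences converge R-linearly.

\noindent
The condition on $\tau$ is equivalent to $\|x^*\|>2\lambda/(2-\tau)$ for
$\tau\in[1,2)$, and to $\|x^*\|>(1+\tau)\lambda$ for $\tau\in(0,1]$.
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{env}(ii), every optimal pair has $x^*$ as its first entry. Fix
one, let $\eta_k,\alpha_k$ be the quantities of Lemma~\ref{key} for $(w_k,v_k)$,
and define
\[
\Lambda_k(a):=2aG_k-a^2\|v_k-x^*\|^2+(\eta_{k+1}-\eta_k-a\alpha_k)^2,
\qquad a\in\R .
\]
Since $\eta_k=\ip{p_k-p^*}{u^*}$, relation \eqref{rec} gives
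$\eta_{k+1}-\eta_k-\tau\alpha_k=-\ip{q_k}{u^*}$. Hence \eqref{en} implies
\[
V_k-V_{k+1}\ge\Lambda_k(\tau).
\]
Put $\tau'=\min\{\tau,\rho/(2R)\}$ and write
$\tau=(1-\theta)\tau'+\theta\,\underline\tau(R)$ with $\theta\in[0,1)$. By
Lemma~\ref{key},
\[
\Lambda_k(\tau')\ge\frac{\tau'\rho}{2R}\|v_k-x^*\|^2,\qquad
\Lambda_k(\underline\tau(R))\ge h(\eta_{k+1})-h(\eta_k).
\]
The function $\Lambda_k$ is concave, because $\alpha_k^2\le\|v_k-x^*\|^2$. With
$c=(1-\theta)\tau'\rho/(2R)>0$ we conclude that
\[
V_{k+1}+\theta h(\eta_{k+1})+c\|v_k-x^*\|^2\le V_k+\theta h(\eta_k).
\]
As $h\ge0$ and $h(\eta_0)\le\eta_0^2\le V_0$, summation gives
$\sum_k\|v_k-x^*\|^2\le2V_0/c$. Then \eqref{en} gives
$\sum_k\|q_k\|^2\le(1+2\tau^2/c)V_0$. Finally,
$x_{k+1}-x^*=(1-\frac\tau2)(x_k-x^*)+\frac\tau2(q_k/\tau)$, so by convexity
\[
\|x_{k+1}-x^*\|^2\le\Big(1-\frac\tau2\Big)\|x_k-x^*\|^2+\frac{\|q_k\|^2}{2\tau}.
\]
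Summing and using \eqref{Vz} proves \eqref{sum}.

(ii) By (i), $x_k\to x^*$ and $v_k\to x^*$. By \eqref{en} and \eqref{sum},
$(V_k)$ converges for every optimal pair, so $(p_k)$ is bounded. Let $\bar p$ be
one of its limit points. The graphs of $N_C$ and $\partial\hat g$ are closed, so
$(x^*,\bar p)$ is an optimal pair. For this pair a subsequence of $(V_k)$ tends
to $0$, hence so does the whole sequence. Thus $p_k\to\bar p$, and
$z_k=2x_k+p_k-y$ converges.

(iii) The vectors $p^*$ of optimal pairs form the intersection $M$ of the two
polyhedra $N_C(x^*)$ and $y-\rho u^*-\partial\|\cdot\|_1(x^*)$. For large $k$ we
have $N_C(x_k)\subset N_C(x^*)$,
$\partial\|\cdot\|_1(v_k)\subset\partial\|\cdot\|_1(x^*)$ and $\|v_k\|>1$. So
$p_k$ lies in the first polyhedron and, by \eqref{rep}, within
$O(\|v_k-x^*\|)$ of the second. By Hoffman's bound \cite{hof}, the distance to a
nonempty intersection of two polyhedra is at most a constant times the sum of the
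distances to them. Thus $\dist(p_k,M)=O(\|v_k-x^*\|)$.

Let $\varepsilon_k$ be the $k$th term in \eqref{sum}. Apply (i) from index $k$
on, with $p^*=P_Mp_k$. This gives $\sum_{i\ge k}\varepsilon_i\le K'\varepsilon_k$
for large $k$, with $K'$ independent of $k$. Hence these tails decay
geometrically, and so does $\|z_{k+1}-z_k\|=\tau\|v_k-x_k\|$.
\end{proof}

\begin{remark}\label{local}
Local convergence holds for every $R>1$ and every $\tau<2(1-1/R)$. Indeed, for
$t\ge1$, \eqref{polar} and \eqref{G} give $2G\ge(2-1/R-1/t)\|v-x^*\|^2$, while
\eqref{eta} gives $\|v_k\|\ge R-\sqrt{V_k}$. If $V_0$ is small, \eqref{en} and
induction show that $V_k$ decreases at each step by at least a fixed multiple of
$\|v_k-x^*\|^2$. The rest of the proof above then applies.
\end{remark}

\begin{remark}\label{fejer}
Suppose $G_k\ge(1-\beta)\|v_k-x^*\|^2$. The standard Fej\'er estimate bounds
$\|z_k-z^*\|^2-\|z_{k+1}-z^*\|^2$ from below by
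\[
\tau\big((2-\tau)\|v_k-x_k\|^2+2\|x_k-x^*\|^2-2\beta\|v_k-x^*\|^2\big).
\]
This quadratic form is nonnegative only if $\beta\le(2-\tau)/(4-\tau)$. The
curvature of the Euclidean norm forces $\beta\ge1/R$ in general. That argument
therefore needs at least $R\ge3$ when $\tau=1$, and $R>2$ however small $\tau$
is.
\end{remark}

\subsection{Douglas--Rachford algorithm with vanishing relaxation}

The choice $\tau_k=1/(k+1)$ requires no knowledge of $x^*$. It is covered by the
following result, which holds for all data.

\begin{proposition}\label{vanish}
Let $\tau_k\in(0,2]$ satisfy $\sum_k\tau_k=\infty$ and $\sum_k\tau_k^2<\infty$.
Then the sequence $(x_k)$ in \eqref{DR} is bounded, and each of its limit points
$\bar x$ satisfies
\begin{equation}\label{err}
\Phi(\bar x)-\min_C\Phi\le
\tfrac12(\lambda-\|\bar x\|)_+^2-\tfrac12(\lambda-\|\bar x\|_1)_+^2
\le\tfrac12\lambda^2 .
\end{equation}
If \eqref{P} has a solution $x^*$ with $\|x^*\|>\lambda$, then $x_k\to x^*$.
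\end{proposition}

\begin{proof}
By \eqref{gap} and Lemma~\ref{env}(ii), it suffices to show that $(x_k)$ is
bounded and that its limit points minimize $\hat\Phi$ over $C$.

Let $(x^*,p^*)$ be any optimal pair. Since
$\|v_k\|\le\|w_k\|\le\sqrt{V_k}+\|w^*\|$, inequality \eqref{en} gives
\[
V_{k+1}+2\tau_k(G_k+D_{k+1})\le(1+2\tau_k^2)V_k+2\tau_k^2(\|w^*\|+\|x^*\|)^2 .
\]
Hence $(V_k)$ converges and $\sum_k\tau_k(G_k+D_{k+1})<\infty$. In particular
$(p_k)$ and $(v_k)$ are bounded. The points $a_k:=x_k+p_k/2=(z_k+y)/2$ satisfy
\begin{equation}\label{avg}
a_{k+1}=\Big(1-\frac{\tau_k}2\Big)a_k+\frac{\tau_k}2\Big(v_k+\frac{p_k}2\Big).
\end{equation}
So $(a_k)$ and $(x_k)$ are bounded and $a_{k+1}-a_k\to0$. As
$p_k=2(I-P_C)a_k$, also $p_{k+1}-p_k\to0$.

Since $\sum_k\tau_k=\infty$, there is a subsequence along which
$G_k+D_{k+1}\to0$ and $p_k\to\bar p$. For $x\in C$ we have
$\ip{p_{k+1}}{x-x^*}\le D_{k+1}$, so $\bar p\in N_C(x^*)$. For $x\in\R^n$, the
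subgradient inequalities at $v_k$ and at $x^*$ give
\[
\hat g(x)\ge\hat g(v_k)+\ip{w_k}{x-v_k}\ge\hat g(x^*)+\ip{w_k}{x-x^*}-G_k,
\]
so $y-\bar p\in\partial\hat g(x^*)$. Thus $(x^*,\bar p)$ is an optimal pair. For
this pair $(V_k)$ converges, and
$V_k\le\|p_k-\bar p\|^2+4\ip{p_k-\bar p}{x_k-x^*}$, which tends to $0$ along the
subsequence. Therefore the whole sequence $(p_k)$ converges to $\bar p$.

Let $F$ be the closed convex set of minimizers of
$\hat g-\ip{y-\bar p}{\cdot}$. Since $y-p_k\in\partial\hat g(v_k)$ and $(v_k)$ is
bounded, $\dist(v_k,F)\to0$. By \eqref{avg} and convexity, the distances
$b_k=\dist(a_k,F+\bar p/2)$ satisfy $b_{k+1}\le(1-\tau_k/2)b_k+o(\tau_k)$, so
$b_k\to0$. Every limit point $\bar x$ of $(x_k)$ therefore lies in $F$. It also
satisfies $\bar p\in N_C(\bar x)$, so $(\bar x,\bar p)$ is an optimal pair.
\end{proof}

\begin{remark}
The first bound in \eqref{err} can be evaluated from $\bar x$ alone. It certifies
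global optimality if $\|\bar x\|\ge\lambda$ or if $\bar x$ has at most one
nonzero entry. Any convergent convex method applied to $\hat\Phi$ has the same
guarantees. The proposition shows that the nonconvex iteration \eqref{DR} attains
them too, and Proposition~\ref{hard} shows that they cannot be improved
efficiently.
\end{remark}

\subsection{Forward-backward splitting algorithm}

We return to \eqref{sfp}, with $A\ne0$. Given $x^0\in C$ and a step size
$\sigma>0$, the forward-backward algorithm takes for $x^{j+1}$ a solution of
\eqref{P} with
\[
y=x^j-\sigma A^t(I-P_Q)Ax^j,\qquad\lambda=\sigma\gamma .
\]
One explicit restriction on $\sigma$ makes all the inner loops converge. Set
\[
\varrho:=\max\Big\{\dist(0,C),\ \frac{\dist(0,Q)-\sqrt{2\Gamma(x^0)}}{\|A\|}\Big\}.
\]
This number is positive exactly when $\Gamma(x^0)<\Gamma(0)$, which includes the
case $0\notin C$.

\begin{proposition}
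If $\sigma\le1/\|A\|^2$ and $\sigma<\varrho/(2\gamma)$, then every $x^{j+1}$ is
uniquely determined. It is the limit of the sequence $(x_k)$ in \eqref{DR} with
$\tau_k\equiv1$, from any starting point.
\end{proposition}

\begin{proof}
The gradient of $\frac12\|(I-P_Q)A\cdot\|^2$ is $\|A\|^2$-Lipschitz. So
$x^{j+1}$ minimizes a majorant of $\Gamma$ that is exact at $x^j$, and
$\Gamma(x^{j+1})\le\Gamma(x^0)$ by induction. Since $r\ge0$,
\[
\dist(0,Q)\le\|Ax^{j+1}\|+\dist(Ax^{j+1},Q)
\le\|A\|\|x^{j+1}\|+\sqrt{2\Gamma(x^0)} .
\]
As $x^{j+1}\in C$, we get $\|x^{j+1}\|\ge\varrho>2\lambda$. Now apply
Lemma~\ref{env}(ii) and Proposition~\ref{main}.
\end{proof}

\section{Numerical examples}\label{sec:ex}

All examples in this section are exact. They use the proximal mapping only where
it is single-valued, so no tie-breaking rule can avoid them.

First let $\lambda=\tau=1$, $C=\{(a,a):a\in\R\}$ and $y=(3/2,3/2)$. The solution
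of \eqref{P} is $x^*=\frac{1+\sqrt2}2(1,1)$, of norm about $1.71$. The iteration
runs as follows.
\[
\begin{array}{c|cccc}
k&z_k&x_k&w_k&v_k\\\hline
\text{even}&(0,1)&(1,1)&(2,1)&(2,0)\\
\text{odd}&(1,0)&(1,1)&(1,2)&(0,2)
\end{array}
\]
Thus $(x_k)$ is constant and wrong, and a stopping test based on
$\|x_{k+1}-x_k\|$ would accept it. This example belongs to the first of two
families, which together cover every $\tau>\overline\tau(R)$. We keep the
notation $\rho=R-1$.

\begin{proposition}\label{two}
Let $R>1$ and $2(1-1/R)<\tau\le2$. There are a line $C\subset\R^2$ and a point
$y$ such that $\|x^*\|=R$ and \eqref{DR} has an orbit of period two. Along it,
$x_k$ is a constant $\bar x$, and $\bar x\ne x^*$ unless
$(2-\tau)R=2(\sqrt2-1)$.
\end{proposition}

\begin{proof}
Let $u^*=(1,1)/\sqrt2$, $u^\perp=(1,-1)/\sqrt2$, $C=\R u^*$ and
$y=\mathbf 1+\rho u^*$. By Lemma~\ref{LY}, $\prox_r(y)=\{Ru^*\}\subset C$, so
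$x^*=Ru^*$. We look for $w$ and $v$ with $\prox_r(w)=\{v\}$ and
\begin{equation}\label{cyc}
w-y\perp u^*,\qquad \ip{w}{u^\perp}=\tfrac\tau2\ip{v}{u^\perp}\ne0 .
\end{equation}
Given these, put $\bar x=P_Cv$ and $z_0=2\bar x-w$. Then $x_0=\bar x$, $v_0=v$,
and $z_1=z_0+\tau(v-\bar x)$ is the reflection of $z_0\notin C$ in $C$. The
iteration commutes with this reflection, so $x_1=\bar x$ and $z_2=z_0$.

Let $c=\rho(2-\tau)/\tau$. By assumption $0\le c<1$. If $c\ge1/\sqrt2$, the unit
vector $u=cu^*+\sqrt{1-c^2}\,u^\perp$ has nonnegative entries. Take
\[
t=\frac2{2-\tau},\qquad w=\mathbf 1+(t-1)u,\qquad v=tu .
\]
Since $(t-1)c=\rho$ and $t-1=\tau t/2$, \eqref{cyc} holds, and
$\|\bar x\|=2\rho/\tau<R$. If $c<1/\sqrt2$, take
\[
t=\frac{2+\sqrt2\rho}{2-\tau/2},\qquad w=\big(t,(1-\tfrac\tau2)t\big),\qquad
v=(t,0).
\]
Here $t>1$, and $c<1/\sqrt2$ is equivalent to $(1-\tau/2)t<1$. So
$\prox_r(w)=\{v\}$ and \eqref{cyc} holds. Finally $\|\bar x\|=t/\sqrt2$, which
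equals $R$ only if $(2-\tau)R=2(\sqrt2-1)$.
\end{proof}

\begin{remark}
The initialization of \cite[Section 4.2]{mg}, which here is
$z_0=2\prox_r(y)-y$, does not prevent this failure. Replacing $y$ by
$y+au^\perp$ changes neither $x^*$ nor the iteration map, and $w_k$ depends only
on $\ip{z_k}{u^\perp}$. With this initialization, $\ip{z_0}{u^\perp}=a+O(1)$ is
continuous in $a$, so it takes the value $-\ip{w}{u^\perp}$. For that $a$, the
sequence $(v_k)$ alternates and $x_{k+1}=x_k+\frac\tau2(\bar x-x_k)$, whence
$x_k\to\bar x$.
\end{remark}

For $R<2/\sqrt3$ the second family appears at a smaller value of $\tau$. By
Remark~\ref{local}, its orbits then coexist with local convergence to $x^*$.

\begin{proposition}\label{long}
Let $R>1$ and $(R-1)(R+\sqrt{R^2-1})<\tau\le2$. For all large $N$ there are a
segment $C\subset\R^{N+1}$ and a point $y$ such that $\|x^*\|=R$ and \eqref{DR}
has an orbit of period $N$ along which $x_k$ is a constant $\bar x\ne x^*$.
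\end{proposition}

\begin{proof}
Let $e_0,\dots,e_N$ be the standard basis and $f_k=e_{1+(k\bmod N)}$. Put
$c=R-\sqrt{R^2-1}\in(0,1)$, $b=\sqrt{1-c^2}$ and $t=1+\tau/N$, with $N$ so large
that $tb\le1$. Define
\begin{gather*}
v_k=t(ce_0+bf_k),\qquad \bar x=\frac1N\sum_{k=0}^{N-1}v_k,\\
w_k=\mathbf 1+(t-1)ce_0+b\sum_{j=0}^{N-1}\Big(t-1-\frac{j\tau t}N\Big)f_{k+j}.
\end{gather*}
For $1\le j\le N-1$, the coordinate of $w_k$ along $f_{k+j}$ lies in
$[1-\tau tb,1]\subset[-1,1]$. Hence $Sw_k=(t-1)(ce_0+bf_k)$ and
$\prox_r(w_k)=\{v_k\}$. A comparison of coordinates shows that
\begin{equation}\label{wk}
w_{k+1}=w_k-\tau(v_k-\bar x).
\end{equation}
Let $y=\mathbf 1+\rho e_0$ and $x^*=Re_0$, and let $C$ be the segment from
$\bar x$ to $x^*$. Since $\prox_r(y)=\{x^*\}$, the point $x^*$ solves \eqref{P}.
For every $k$,
\[
\ip{y-w_k}{x^*-\bar x}
=\big(\rho-(t-1)c\big)(R-tc)+tb^2\Big(t-1-\tau t\frac{N-1}{2N}\Big).
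\]
As $N\to\infty$ this tends to
\[
\rho(R-c)-\tfrac\tau2(1-c^2)=\sqrt{R^2-1}\,(\rho-\tau c),
\]
which is negative because $1/c=R+\sqrt{R^2-1}$. So for large $N$ we have
$y-w_k\in N_C(\bar x)$ for all $k$. The points $z_k=2\bar x-w_k$ then satisfy
$P_C(\frac12(z_k+y))=\bar x$, and by \eqref{wk} they form an orbit of \eqref{DR}.
\end{proof}

\section*{Concluding remarks}

The Douglas--Rachford inner loop suggested in \cite{mg} is reliable when the
point to be computed is far enough from the origin. For $\tau\in[1,2)$,
Propositions~\ref{main} and \ref{two} identify the critical distance as
$2\lambda/(2-\tau)$. For $\tau=2$, which is admissible for convex penalties, no
distance suffices. As $\tau\to0$, Propositions~\ref{main} and \ref{long} give the
critical distance $(1+\tau+o(\tau))\lambda$, whereas local stability would
suggest $(1+\tau/2+o(\tau))\lambda$. Vanishing relaxation lowers it to
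$\lambda$, at which point the problem itself becomes NP-hard.

We have not treated the boundary case $\tau=\underline\tau(R)$, and for $1<R<2$
the range $\underline\tau(R)<\tau\le\overline\tau(R)$ remains open. The
dependence on the dimension also deserves study, since the orbits of
Proposition~\ref{long} use many coordinates.

\section{Appendix}\label{sec:app}

We show that neither the condition $\|x^*\|>\lambda$ nor the error $\lambda^2/2$
in Proposition~\ref{vanish} can be improved by an efficient algorithm. The reason
is that, inside the ball of radius $\lambda$, problem \eqref{P} contains norm
maximization over polytopes. The inapproximability of such quadratic problems,
and the use of two-prover games to prove it, are known \cite{br,bri}. We give the
short reduction needed here.

A \emph{projection game} consists of a biregular bipartite graph with sides $U$
and $W$, finite label sets $L_U$ and $L_W$, and a map $\pi_{ab}:L_U\to L_W$ for
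each edge $(a,b)\in U\times W$. Its \emph{value} is the largest fraction of edges
on which a labeling $\ell$ of the vertices satisfies
$\pi_{ab}(\ell(a))=\ell(b)$. For every $\varepsilon'\in(0,1)$ it is NP-hard to
distinguish games of value $1$ from games of value less than $\varepsilon'$. This
follows from the PCP theorem and parallel repetition \cite{almss,raz}; see
\cite{fei} for the regularity.

\begin{proposition}\label{hard}
Fix rationals $R\in(0,1]$ and $\varepsilon\in(0,R-R^2/2)$. Consider the instances
of \eqref{P} with rational data in which $C$ is a polytope given by linear
constraints and all solutions have norm $R\lambda$. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, on every such
instance, a point $x\in C$ with
\begin{equation}\label{beat}
\Phi(x)-\min_C\Phi\le\big(R-\tfrac12R^2-\varepsilon\big)\lambda^2 .
\end{equation}
For $R=1$ the right-hand side is $(\frac12-\varepsilon)\lambda^2$.
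\end{proposition}

\begin{proof}
Take a projection game with $N$ vertices and value $\nu$. By taking disjoint
copies we may assume that $N$ is a perfect square. Let $C$ consist of the
families $x=(x_a)_{a\in U\cup W}$ of probability vectors on the label sets such
that
\[
x_{b,j}=\sum_{i:\,\pi_{ab}(i)=j}x_{a,i}\qquad
\text{for every edge $(a,b)$ and every $j\in L_W$}.
\]
For $x\in C$, label the vertices independently with these distributions. The edge
$(a,b)$ is satisfied with probability $\|x_b\|^2\ge\|x_a\|^2$. By biregularity,
the average of the squared block norms over either side is at most $\nu$. Hence
\begin{equation}\label{val}
\|x\|^2\le\nu N\qquad(x\in C).
\end{equation}
Let $\lambda=\sqrt N/R$ and $y=\lambda\mathbf 1$. The points of $C$ are
nonnegative, so on $C$
\[
\Phi(x)-\tfrac12\|y\|^2=\tfrac12\|x\|^2-\lambda\|x\| .
\]
This is a strictly decreasing function of $\|x\|\in[0,\sqrt N]$.

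If $\nu=1$, a labeling that satisfies all edges gives a point of $C$ of norm
$\sqrt N$. The solutions of \eqref{P} then have norm $\sqrt N=R\lambda$, and
\eqref{beat} becomes $\frac12\|x\|^2-\lambda\|x\|\le-\varepsilon\lambda^2$. This
implies $\|x\|^2\ge\varepsilon^2N$. If $\nu<\varepsilon^2$, then by \eqref{val}
no point of $C$ satisfies $\|x\|^2\ge\varepsilon^2N$. Running the supposed
algorithm for its polynomial time bound and testing its output would therefore
distinguish the two cases.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{aasx} M.~A. Alghamdi, M.~Ali Alghamdi, N. Shahzad and H.-K. Xu,
Properties and iterative methods for the $Q$-Lasso, \emph{Abstr. Appl. Anal.}
(2013), Article 250943.

\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof
verification and the hardness of approximation problems, \emph{J. ACM} 45 (1998),
501--555.

\bibitem{br} M. Bellare and P. Rogaway, The complexity of approximating a
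nonlinear program, \emph{Math. Program.} 69 (1995), 429--441.

\bibitem{ben} J. Benoist, The Douglas--Rachford algorithm for the case of the
sphere and the line, \emph{J. Global Optim.} 63 (2015), 363--380.

\bibitem{bri} A. Brieden, Geometric optimization problems likely not contained in
APX, \emph{Discrete Comput. Geom.} 28 (2002), 201--209.

\bibitem{ce} Y. Censor and T. Elfving, A multiprojection algorithm using Bregman
projections in a product space, \emph{Numer. Algorithms} 8 (1994), 221--239.

\bibitem{cpp} C. Chaux, J.-C. Pesquet and N. Pustelnik, Nested iterative
algorithms for convex constrained image recovery problems, \emph{SIAM J. Imaging
Sci.} 2 (2009), 730--762.

\bibitem{dp} M.~N. Dao and H.~M. Phan, Adaptive Douglas--Rachford splitting
algorithm for the sum of two operators, \emph{SIAM J. Optim.} 29 (2019),
2697--2724.

\bibitem{eplp} B. Evens, P. Pas, P. Latafat and P. Patrinos, Convergence of the
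preconditioned proximal point method and Douglas--Rachford splitting in the
absence of monotonicity, arXiv:2305.03605.

\bibitem{fei} U. Feige, A threshold of $\ln n$ for approximating set cover,
\emph{J. ACM} 45 (1998), 634--652.

\bibitem{gg} C. Grussler and P. Giselsson, Local convergence of proximal
splitting methods for rank constrained problems, \emph{Proc. 56th IEEE Conference
on Decision and Control} (2017).

\bibitem{ghy} K. Guo, D. Han and X. Yuan, Convergence analysis of
Douglas--Rachford splitting method for ``strongly + weakly'' convex programming,
\emph{SIAM J. Numer. Anal.} 55 (2017), 1549--1577.

\bibitem{hof} A.~J. Hoffman, On approximate solutions of systems of linear
inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{hwy} Y. Hu, H. Wang and X. Yang, $\ell_{1\text{-}2}$ regularization for
sparse optimization: consistency and global convergence, arXiv:2603.02682.

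\bibitem{lp} G. Li and T.~K. Pong, Douglas--Rachford splitting for nonconvex
optimization with application to nonconvex feasibility problems, \emph{Math.
Program.} 159 (2016), 371--401.

\bibitem{lm} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two
nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{ly} Y. Lou and M. Yan, Fast $L_1$-$L_2$ minimization via a proximal
operator, \emph{J. Sci. Comput.} 74 (2018), 767--785.

\bibitem{mg} A. Moudafi and A. Gibali, $l_1$-$l_2$ regularization of split
feasibility problems, arXiv:1712.03822.

\bibitem{nag} M. Nilsson, A. {\AA}kerman and P. Giselsson, Extending
Douglas--Rachford splitting for convex optimization, arXiv:2511.19637.

\bibitem{oy} Y. Ouyang and K. Yates, On the hardness of the $L_1-L_2$
regularization problem, arXiv:2411.03216.

\bibitem{raz} R. Raz, A parallel repetition theorem, \emph{SIAM J. Comput.} 27
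(1998), 763--803.

\bibitem{tp} A. Themelis and P. Patrinos, Douglas--Rachford splitting and ADMM
for nonconvex optimization: tight convergence results, \emph{SIAM J. Optim.} 30
(2020), 149--181.

\bibitem{tib} R. Tibshirani, Regression shrinkage and selection via the lasso,
\emph{J. Roy. Statist. Soc. Ser. B} 58 (1996), 267--288.

\bibitem{ylhx} P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for
compressed sensing, \emph{SIAM J. Sci. Comput.} 37 (2015), A536--A563.

\end{thebibliography}
\end{document}
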